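# DECONVOLUTION IN TIME SERIES: A SHORT PROOF OF THE RATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Truong and Fan (1990) showed that deconvoluting kernel estimators of a density and of a regression function keep their iid pointwise rates when the latent series is strongly mixing and the errors are iid and independent of it. We prove their four theorems by one short argument, which needs only the $L^2$ norm of the deconvoluting kernel and no derivative of the error characteristic function. Their smoothness condition is taken on a neighborhood of the point of estimation, and their moment condition, of order $\theta>2$, on the whole line. For ordinary smooth errors of order $\beta<(\theta-2)/(4\theta)$ we also assume bounded bivariate densities. The original proof uses all three assumptions, and examples show that the last two cannot be dropped.

*Abbreviated title.* Rates for Time Series Deconvolution

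*AMS subject classification.* Primary 62G20. Secondary 62G05, 62M10.

*Key words and phrases.* Deconvolution; errors in variables; kernel estimator; strong mixing; conditioning.

## 1 Introduction

Consider a stationary series $(U_i,Y_i)$ whose first coordinate is seen only through $X_i=U_i+\varepsilon_i$. The errors $\varepsilon_i$ are iid with a known law and are independent of the whole series. The targets are the density $f$ of $U_1$ and the regression function $m(u)=E(Y_1\mid U_1=u)$. For independent data the optimal rates were found by Fan (1991) and Fan and Truong (1993). Truong and Fan (1990), cited below as TF, obtained the same rates under mixing and regularity conditions. How much of their analysis is needed?

TF make four variance calculations, all on the observed series. For ordinary smooth errors these rest on a pointwise bound $|h_n^\beta K_n(v)|\le C/(1+v^2)$ for the deconvoluting kernel. That bound calls for two integrations by parts and for tail conditions on two derivatives of the error characteristic function, and its details are referred to another paper. An $L^1$ bound on $K_n$ plays the same part in Masry (1991) and Kulik (2008). See Fan and Masry (1992) for multivariate regression.

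We remove the errors before dealing with the dependence. Given the latent series, the deconvoluting average is an ordinary kernel average plus independent centered terms. Plancherel's identity bounds those terms. Mixing is then applied only to the fixed kernel $K$, so the decay of $K_n$ never has to be studied, and one variance calculation serves all four theorems.

This conditioning is a known device. The identity behind it appears in Stefanski and Carroll (1990). Van Es, Spreij and van Zanten (2003) used it for a mixing process with a particular super smooth error, and for Theorem 1 our argument is essentially theirs. Its Fourier form is used by Comte, Dedecker and Taupin (2008) for the integrated risk, and by Butucea and Comte (2009) for the pointwise risk. For ordinary smooth errors these two papers require $\beta>1/2$ and $\beta>1$, respectively. All of these results concern the density or its linear functionals.

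Our contribution is to make the device prove the whole result of TF, including its hardest case, regression with unbounded responses and ordinary smooth errors (Theorem 4). Small $\beta$ needs their implicit bound on bivariate densities and one further step, Lemma 4.4, which transfers that bound from the observed to the latent series. The step borrows symmetrization from the theory of concentration functions (Esseen, 1968). The division into short and long lags and the three-factor Hölder inequality are standard and also occur in TF.

## 2 Deconvoluting Kernel Estimators

### 2.1 The Density Estimator

Write $\phi_\varepsilon(t)=Ee^{it\varepsilon_1}$ and, for a kernel $K$, $\phi_K(t)=\int e^{itx}K(x)\,dx$. With a bandwidth $h=h_n$, put

$$\psi_n(t)=\frac{\phi_K(t)}{\phi_\varepsilon(t/h)},\qquad K_n(x)=\frac1{2\pi}\int e^{-itx}\psi_n(t)\,dt.$$

The function $K_n$ is real, and $f$ is estimated by

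$$\hat f_n(u)=\frac1{nh}\sum_{j=1}^nK_n\Big(\frac{u-X_j}{h}\Big).$$

### 2.2 The Regression Estimator

The estimator of $m$ is the ratio

$$\hat m_n(u)=\frac1{nh}\sum_{j=1}^nK_n\Big(\frac{u-X_j}{h}\Big)Y_j\Big/\hat f_n(u).$$

## 3 Performance of the Estimators

Two kinds of error are considered. In each, $d_0,\beta>0$ and the inequality is required for large $t$ only.

- Super smooth of order $\beta$: for some $\gamma>0$ and real $\beta_0$,
$$|\phi_\varepsilon(t)|\ge d_0t^{\beta_0}\exp(-t^\beta/\gamma).\tag{3.1}$$
- Ordinary smooth of order $\beta$:
$$|\phi_\varepsilon(t)|\ge d_0t^{-\beta}.\tag{3.2}$$

Fix an integer $k\ge1$, numbers $a<b$ and $\theta>2$, and set $\delta=1-2/\theta$.

**Condition 1.**

a. *$f^{(k)}$ exists and is bounded on a neighborhood of $[a,b]$.*

b. *$U_1$ has an integrable characteristic function, so that $f$ is bounded.*

c. *$\phi_\varepsilon$ has no zeros.*

d. *$\inf_{[a,b]}f>0$.*

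e. *$m^{(k)}$ exists and is bounded.*

f. *$\sup_{v\in\mathbb R}f(v)\,E(|Y_1|^\theta\mid U_1=v)<\infty$.*

**Condition 2.** *$\int(1+|x|^k)|K(x)|\,dx<\infty$, $\int K=1$, and $\int x^jK(x)\,dx=0$ for $1\le j<k$.*

Let $\alpha(j)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma\{(U_i,Y_i):i\le0\}$ and $B\in\sigma\{(U_i,Y_i):i\ge j\}$.

**Condition 3.** *$\sum_{j>N}\alpha^\delta(j)=O(1/N)$.*

The last condition is needed only for ordinary smooth errors with $\beta<\delta/4$, and hence never when $\beta\ge1/4$.

**Condition 4.** *The pairs $(X_1,X_j)$, $j\ge2$, have densities bounded by a common constant.*

### 3.1 Rates for the Density

**Theorem 1.** *Assume Conditions 1(a)–(c), 2, 3 and (3.1). Let $\phi_K$ vanish outside $[-M_0,M_0]$, and take $h=c(\log n)^{-1/\beta}$ with $c>M_0(2/\gamma)^{1/\beta}$. Then for each $u\in[a,b]$,*
$$\hat f_n(u)-f(u)=O_p\big((\log n)^{-k/\beta}\big).$$

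For ordinary smooth errors the requirement on the kernel is

$$\int\Big(|t|^\beta|\phi_K(t)|+|t|^{2\beta}|\phi_K(t)|^2+|\phi_K'(t)|\Big)dt<\infty.\tag{3.3}$$

**Theorem 2.** *Assume Conditions 1(a)–(c), 2, 3, (3.2) and (3.3), and also Condition 4 if $\beta<\delta/4$. Take $h=dn^{-1/(2k+2\beta+1)}$ with $d>0$. Then for each $u\in[a,b]$,*
$$\hat f_n(u)-f(u)=O_p\big(n^{-k/(2k+2\beta+1)}\big).$$

### 3.2 Rates for the Regression Function

**Theorem 3.** *Add Conditions 1(d)–(f) to the hypotheses of Theorem 1. Then for each $u\in[a,b]$,*
$$\hat m_n(u)-m(u)=O_p\big((\log n)^{-k/\beta}\big).$$

**Theorem 4.** *Add Conditions 1(d)–(f) to the hypotheses of Theorem 2. Then for each $u\in[a,b]$,*
$$\hat m_n(u)-m(u)=O_p\big(n^{-k/(2k+2\beta+1)}\big).$$

**Remarks.** The estimators, bandwidths, rates and mixing condition are those of TF. The hypotheses differ from their printed ones as follows.

- Conditions (3.2) and (3.3) are weaker than theirs. TF assume $t^\beta\phi_\varepsilon(t)\to c_0\ne0$, together with conditions on $\phi_\varepsilon'$ and $\phi_\varepsilon''$. (The $o(1)$ in their condition on $\phi_\varepsilon''$ contradicts their condition on $\phi_\varepsilon'$, so we read it as $O(1)$.) Their kernel conditions imply (3.3), because $\phi_K$ and $\phi_K'$ are bounded.
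- TF do not list Condition 4, but they use it for every $\beta$ in their display (4.6). Example 1 shows that Theorems 2 and 4 fail without it for every $\beta<\delta/4$.
- TF print the bound on $E(|Y_1|^\theta\mid U_1=v)$ for $v\in[a,b]$, but their Lemma 4.4 applies it for all $v$. That version implies our Condition 1(f). Example 2 shows that the local version does not even give consistency.
- TF print Condition 1(a) on $(a,b)$. This suffices here for all $u\in(a,b)$, by shrinking the interval. At an endpoint their Taylor expansion, like ours, needs smoothness on both sides.

## 4 Proofs

Fix $u\in[a,b]$ and take $n$ so large that $h\le1$. Constants $C$ do not depend on $n$ or on the lag $j$. Let $Z_j=1$ and $g=f$ for the density, and let $Z_j=Y_j$ and $g=mf$ for the numerator of $\hat m_n$. Define

$$\hat g=\frac1{nh}\sum_{j=1}^nK_n\Big(\frac{u-X_j}h\Big)Z_j,\qquad \xi_j=K\Big(\frac{u-U_j}h\Big)Z_j,\qquad \tilde g=\frac1{nh}\sum_{j=1}^n\xi_j.$$

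We shall show that $E(\hat g-g(u))^2=O(h^{2k})$.

For $0\le r\le\theta$ the function $f(v)E(|Z_1|^r\mid U_1=v)$ is bounded. Hence, for every measurable $G\ge0$ and uniformly in $x$,

$$E\Big[G\Big(\frac{x-U_1}h\Big)|Z_1|^r\Big]\le Ch\int G.\tag{4.1}$$

The function $|\phi_\varepsilon|$ is even, continuous and positive. In the super smooth case this and (3.1) give $|\psi_n|\le Ch^{-|\beta_0|}\exp\{(M_0/h)^\beta/\gamma\}$ on $[-M_0,M_0]$, with $\psi_n=0$ elsewhere. In the ordinary smooth case, $|\psi_n(t)|\le Ch^{-\beta}(1+|t|)^\beta|\phi_K(t)|$. Thus $\psi_n\in L^1\cap L^2$, and Plancherel's identity gives

$$\int K_n^2\le\begin{cases}Ch^{-2|\beta_0|}n^\kappa&\text{(super smooth)},\\ Ch^{-2\beta}&\text{(ordinary smooth)},\end{cases}\tag{4.2}$$

where $\kappa=2(M_0/c)^\beta/\gamma<1$. Since $|\phi_K|\le|\psi_n|$ is integrable, we may take $K$ bounded and continuous. Then (4.1) yields

$$E|\xi_1|^r\le Ch,\qquad 1\le r\le\theta.\tag{4.3}$$

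The first lemma removes the errors. It makes no use of mixing.

**Lemma 4.1.** *$E(\hat g-\tilde g)^2\le C(nh)^{-1}\int K_n^2$.*

**Proof.** By Fubini's theorem and Fourier inversion, for every $x$,

$$EK_n(x-\varepsilon_1/h)=\frac1{2\pi}\int e^{-itx}\phi_\varepsilon(t/h)\psi_n(t)\,dt=K(x).$$

Given the series $\{(U_i,Y_i)\}$, the variables $K_n((u-X_j)/h)Z_j$ are therefore independent with means $\xi_j$. Adding their conditional variances, we get

$$E(\hat g-\tilde g)^2\le\frac1{nh^2}E\Big[K_n^2\Big(\frac{u-\varepsilon_1-U_1}h\Big)Z_1^2\Big].$$

Now condition on $\varepsilon_1$ and apply (4.1) with $x=u-\varepsilon_1$. ∎

It remains to treat the ordinary kernel average $\tilde g$.

**Lemma 4.2.** *$|E\tilde g-g(u)|\le Ch^k$.*

**Proof.** Let $T(y)$ be the Taylor polynomial of degree $k-1$ of $g(u+y)$ at $y=0$. Then $|g(u+y)-T(y)|\le C|y|^k$ for all $y$. For small $y$ this is Taylor's theorem. For the other $y$ it holds because $|g(v)|\le C(1+|v|^k)$, by Conditions 1(b) and, for regression, 1(e). By Condition 2,

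$$|E\tilde g-g(u)|=\Big|\int K(x)\{g(u-hx)-T(-hx)\}\,dx\Big|\le Ch^k.\qquad∎$$

**Lemma 4.3.** *If $\Delta>0$ and $|\operatorname{Cov}(\xi_1,\xi_j)|\le\Delta$ for all $j\ge2$, then*

$$\operatorname{Var}\tilde g\le\frac C{nh^2}\Big(h+\sqrt{h^{1-\delta}\Delta}\Big).$$

*In particular, $\operatorname{Var}\tilde g\le C/(nh^{1+\delta/2})$.*

**Proof.** Davydov's inequality (Hall and Heyde, 1980, Corollary A.2) states that $|\operatorname{Cov}(S,S')|\le8\alpha^{1-2/\theta}\|S\|_\theta\|S'\|_\theta$ when $S,S'\in L^\theta$ are measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$. With (4.3), it gives $|\operatorname{Cov}(\xi_1,\xi_{1+j})|\le Ch^{1-\delta}\alpha^\delta(j)$. Use this for $j>N$ and the bound $\Delta$ for $j\le N$. By Condition 3, for every real $N>0$,

$$nh^2\operatorname{Var}\tilde g\le E\xi_1^2+2\sum_{j\ge1}|\operatorname{Cov}(\xi_1,\xi_{1+j})|\le C\big(h+N\Delta+h^{1-\delta}/N\big).$$

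Take $N=(h^{1-\delta}/\Delta)^{1/2}$. For the last assertion, the Cauchy–Schwarz inequality and (4.3) allow $\Delta=Ch$. ∎

These three lemmas suffice unless the error is ordinary smooth with $\beta<\delta/4$. That case needs a smaller $\Delta$.

**Lemma 4.4.** *Under (3.2), (3.3) and Condition 4, $\operatorname{Var}\tilde g\le C/(nh^{1+2\beta\delta})$.*

**Proof.** Let $w(x)=(1+|x|)^{-\theta/(\theta-1)}$ and $w_j=w((u-U_j)/h)$. Since $1<\theta/(\theta-1)<2$, the function $w$ is integrable and $w(x+y)\ge w(x)e^{-2|y|}$.

Both $\phi_K$ and $\phi_K'$ are integrable, so $|K(x)|\le C/(1+|x|)=Cw(x)^{\delta+1/\theta}$. Hölder's inequality with exponents $1/\delta,\theta,\theta$, followed by (4.1), gives

$$E|\xi_1\xi_j|\le C(Ew_1w_j)^\delta\big(Ew_1|Z_1|^\theta\big)^{2/\theta}\le Ch^{1-\delta}(Ew_1w_j)^\delta.\tag{4.4}$$

Let $\varepsilon_1',\varepsilon_j'$ be copies of $\varepsilon_1$, independent of each other and of everything else, and put $\rho=E\exp(-2|\varepsilon_1-\varepsilon_1'|/h)$. For $j\ge2$, independence and then Condition 4 give

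$$\rho^2Ew_1w_j\le E\Big[w\Big(\frac{u-X_1+\varepsilon_1'}h\Big)\,w\Big(\frac{u-X_j+\varepsilon_j'}h\Big)\Big]\le Ch^2.$$

As $e^{-2|y|}$ is a Cauchy characteristic function, (3.2) and Condition 1(c) give

$$\rho=\frac2\pi\int\frac{|\phi_\varepsilon(t/h)|^2}{4+t^2}\,dt\ge h^{2\beta}/C.$$

Hence $Ew_1w_j\le Ch^{2-4\beta}$. By (4.4) and $(E\xi_1)^2\le Ch^2$, Lemma 4.3 applies with $\Delta=Ch^{1+\delta-4\beta\delta}$. ∎

**Proof of Theorems 1–4.** By Lemmas 4.1 and 4.2,

$$E(\hat g-g(u))^2\le C\Big(h^{2k}+\frac1{nh}\int K_n^2+\operatorname{Var}\tilde g\Big).$$

For super smooth errors, (4.2) and Lemma 4.3 bound the last two terms by $Cn^{\kappa-1}$ times a power of $\log n$, which is $o(h^{2k})$.

For ordinary smooth errors, both terms are at most $C/(nh^{1+2\beta})=O(h^{2k})$. This follows from (4.2) together with Lemma 4.3 if $\beta\ge\delta/4$, or Lemma 4.4 if $\beta<\delta/4$.

In every case $\hat g-g(u)=O_p(h^k)$. Taking $Z_j=1$ proves Theorems 1 and 2. Taking $Z_j=Y_j$ as well, and using $f(u)>0$, we obtain

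$$\hat m_n(u)=\frac{m(u)f(u)+O_p(h^k)}{f(u)+O_p(h^k)}=m(u)+O_p(h^k),$$

which proves Theorems 3 and 4. ∎

## 5 Examples Concerning the Conditions

The examples below justify the remarks in Section 3 and play no part in the proof. In both, $f$ is the standard normal density, $k=2$, and $u=0\in(a,b)$.

**Example 1 (Condition 4 cannot be dropped when $\beta<\delta/4$).** Choose $s$ with $2\beta<s<\delta/2$. Let $K=f$ and $\phi_\varepsilon(t)=(1+t^2)^{-\beta/2}$, which corresponds to a difference of two iid gamma variables.

We use a Markov chain of the type studied by Doukhan, Massart and Rio (1994). Put $p(v)=\min(1,|v|^s)$. Let $V_t$ be uniform on $(0,1)$ and let $W_t$ have density proportional to $pf$, all independent. Set $U_t=W_t$ if $V_t\le p(U_{t-1})$, which we call a renewal, and $U_t=U_{t-1}$ otherwise. The density $f$ is invariant, and we take the stationary chain.

*Mixing.* Start a copy $U'$ at time $0$ from an independent value with density $f$, and drive it by the same $(V_t,W_t)$. Then $\alpha(j)\le P(U_j\ne U_j')$. Let $q_t=\min\{p(U_t),p(U_t')\}$. If $V_t\le q_{t-1}$, the chains merge. Otherwise the chain attaining the minimum stays put, so $q_t\le q_{t-1}$. Thus $U_j\ne U_j'$ forces $V_1,\dots,V_j>q_j$, and for $0<x<1$,

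$$\alpha(j)\le P(q_j\le x)+(1-x)^j\le Cx^{1/s}+e^{-jx}.$$

Taking $x=(\log j)/(sj)$ gives Condition 3, since $\delta/s>2$.

*Fluctuations.* The cycles between renewals are iid. In each, the chain holds a value $W$ for a geometric time $\tau$ with mean $1/p(W)$, and $E\tau^3<\infty$ because $s<1/2$. With $\mu=E\xi_1=O(h)$, the cycle sum $\eta=\tau\{K(W/h)-\mu\}$ has mean zero, and

$$E|\eta|^r\asymp\int|K(v/h)-\mu|^rp(v)^{1-r}f(v)\,dv\asymp h^{1-(r-1)s},\qquad r=2,3.$$

For the first $\lfloor n/E\tau\rfloor$ cycles, Lyapunov's ratio has order $(nh^{1+s})^{-1/2}\to0$. Their sum is therefore asymptotically normal on the scale $(nh^{1-s})^{1/2}$. These cycles begin at time $O_p(1)$ and end at time $n+O_p(\sqrt n)$. Since $E|\xi_j-\mu|=O(h)$, their sum differs from $\sum_{j\le n}(\xi_j-\mu)$ by $O_p(h\sqrt n)$, which is negligible.

So $\tilde g-E\tilde g$ is asymptotically normal on the scale $(nh^{1+s})^{-1/2}\asymp h^{2+\beta-s/2}$, which is of larger order than $h^2$. By Lemmas 4.1 and 4.2, $\hat f_n(0)-f(0)$ is not $O_p(h^2)$.

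For regression, let $Y_t$ be a fair sign drawn independently at each renewal, so that $m=0$. The same coupling applies to $(U_t,Y_t)$. The same calculation with $\eta=\tau K(W/h)Y$ shows that $\hat m_n(0)$ is not $O_p(h^2)$.

**Example 2 (a moment bound on $[a,b]$ is not enough).** Let the $U_j$ be iid and $Y_j=\zeta_j1\{U_j\notin[a,b]\}$. Here the $\zeta_j$ are iid symmetric stable of index $r\in(1,2)$, independent of everything else. Then $m=0$, and all conditional moments of $Y_1$ vanish on $[a,b]$.

Take normal errors for Theorem 3 or double exponential errors for Theorem 4. Let $\phi_K(t)=\exp\{-t^2/(1-t^2)\}$ on $(-1,1)$ and zero elsewhere. Since $\psi_n\ge0$, there is $\lambda>0$, not depending on $r$, such that $K_n(x)\ge K_n(0)/2\ge n^\lambda$ for $|x|\le1$ and large $n$.

With probability tending to one, at least $nh/C$ indices $j\le n$ satisfy $|X_j|\le h$ and $U_j\notin[a,b]$. Given the $U_j$ and $\varepsilon_j$, the numerator $\hat g$ is then symmetric stable with scale at least $n^\lambda(nh)^{1/r-1}/C$. This tends to infinity when $1-1/r<\lambda$. As $\hat f_n(0)\to f(0)$ in probability, $|\hat m_n(0)|\to\infty$ in probability.

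## References

[1] Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli*, **15**, 69–98.

[2] Comte, F., Dedecker, J. and Taupin, M. L. (2008). Adaptive density deconvolution with dependent inputs. *Math. Methods Statist.*, **17**, 87–112. arXiv:math/0606166.

[3] Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.*, **30**, 63–82.

[4] Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete*, **9**, 290–308.

[5] Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, **19**, 1257–1272.

[6] Fan, J. and Masry, E. (1992). Multivariate regression estimation with errors-in-variables: asymptotic normality for mixing processes. *J. Multivariate Anal.*, **43**, 237–271.

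[7] Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.*, **21**, 1900–1925.

[8] Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

[9] Kulik, R. (2008). Nonparametric deconvolution problem for dependent sequences. *Electron. J. Statist.*, **2**, 722–740.

[10] Masry, E. (1991). Multivariate probability density deconvolution for stationary random processes. *IEEE Trans. Inform. Theory*, **37**, 1105–1115.

[11] Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics*, **21**, 169–184.

[12] Truong, Y. K. and Fan, J. (1990). Deconvolution problems in time series. Manuscript, Univ. of North Carolina, Chapel Hill.

[13] van Es, B., Spreij, P. and van Zanten, H. (2003). Nonparametric volatility density estimation. *Bernoulli*, **9**, 451–465. arXiv:math/0107135.
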